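# Characterizing When the Fair Wasserstein-Barycenter Overfits via Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under demographic parity, the most accurate $k$-class classifier transports the scores of every demographic group to one Wasserstein-barycenter on the vertices of the simplex. When groups are numerous, this barycenter may have to be computed from some of them and then imposed on the rest. We ask how many randomly drawn groups it needs in order to be nearly optimal on all groups. We prove that the answer matches, up to a change of constants, the number of bits that a constant-query locally decodable code of length $\Theta(k)$ can store. Every such code yields a classification problem on which the barycenter overfits, and every such problem yields a code. Consequently, for any fixed target error, $O(k^{1-c})$ groups suffice, which improves on the linear bounds from stochastic convex optimization. For a small fixed target error, no power of $\log k$ suffices. For an inverse-polylogarithmic target error, $k^{0.99}$ groups can be insufficient even when the barycenter is unique. Without label noise, the number of classes has no effect.

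## 1 Introduction

Demographic parity (DP) asks that a model's predictions have the same distribution on every demographic group. The best predictor under this constraint is described by optimal transport, as Le Gouic et al. (2020) and Chzhen et al. (2020) showed for regression. Xian et al. (2022) solved the classification problem for any number of classes and groups, with noisy labels. Their classifier first selects a distribution $q$ over the $k$ classes, namely a Wasserstein-barycenter of the groups' score distributions. It then transports each group to $q$.

The groups interact only through $q$. Once $q$ is fixed, a new group can be added without changing any decision for the old ones, and DP continues to hold exactly. This is useful when there are too many groups to include in one optimization, as with intersections of attributes (Kearns et al., 2018), or when groups appear after deployment. The risk is that $q$ suits only the groups it was computed from. *How many groups does the barycenter have to see before it is accurate on the unseen ones?*

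For regression, the barycenter is an average of quantile functions, and a variance calculation gives the answer. For classification, the question turns out to be equivalent to a central problem of coding theory. A *locally decodable code* (LDC) is an error-correcting code in which any message bit can be recovered by reading a few random positions of the codeword. Our results are as follows (see also Table 1).

1. The number of groups that the barycenter needs is bounded above and below by the optimal message length of constant-query LDCs of length $\Theta(k)$ (Theorem 1).
2. The upper bound rests on a structural property of simplex-vertex transport. Its cost can be estimated to any fixed accuracy from a bounded number of well-spread coordinates of $q$, whatever $k$ is (Lemma 5).
3. For every fixed target error, $O(k^{1-c})$ groups suffice. For a small fixed target error, more than any power of $\log k$ are needed. A polynomial lower bound holds if and only if constant-query LDCs of polynomial length exist (Corollary 7).
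4. The explicit lower bounds survive any tie-breaking rule. The barycenter of $k^{1-\alpha}$ groups can be unique and still have excess error $(\log k)^{-O(1/\alpha)}$ (Theorem 8).

**Table 1:** Number of sampled groups that the barycenter needs for excess risk $\epsilon$.

| Problem setting | Number of groups | Source |
|---|---|---|
| Regression, bounded responses | $O(1/\epsilon)$ | known; see Bigot et al. (2018) |
| Classification, realizable | $O(1/\epsilon^2)$ | Proposition 6 |
| Classification, constant $\epsilon$ | message length of the best constant-query LDC of length $\Theta(k)$ | Theorem 1 |
| Classification, $\epsilon=(\log k)^{-O(1/\alpha)}$ | at least $k^{1-\alpha}$ | Theorem 8 |

### 1.1 Related Work

The finite-sample results of Xian et al. (2022) keep the groups fixed and sample individuals within them. Portales et al. (2025) do the same for general barycenters with discrete support. Rates in the number of sampled *measures* are known for $W_2$-barycenters under regularity assumptions (Le Gouic et al., 2023; Carlier et al., 2024), which do not cover the present problem.

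Our question is an instance of stochastic convex optimization in dimension $k-1$, a view of barycenters taken by Dvinskikh (2022). A covering argument shows that $O(k\log(1/\epsilon)/\epsilon^2)$ groups suffice. For general convex losses, the dependence on $\epsilon$ can be improved (Carmon et al., 2024), but the linear dependence on the dimension cannot (Feldman, 2016). Empirical minimizers can overfit even when they are unique (Shalev-Shwartz et al., 2009; Burla and Livni, 2026). We share with Feldman, and with Burla and Livni, the idea of a minimizer that stores the sample as a codeword. Their losses are designed freely. Ours must be transport costs, and we show that this restricts the usable codes to the locally decodable ones.

The closest work is that of Briët et al. (2019). They characterize LDCs through failures of the uniform law of large numbers for functions on the Boolean cube whose derivatives have small Fourier $\ell_1$-norm. In our upper bound, the use of symmetrization followed by a shattering theorem is taken from their proof. What is new is that transport costs are local with no smoothness assumption, and that they can simulate the decoder of any LDC well enough to make exact minimizers fail.

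## 2 Preliminaries

Let $\Delta_k$ be the probability simplex in $\mathbb R^k$, with vertices $e_1,\dots,e_k$. We identify a distribution on the vertices with a vector $q\in\Delta_k$. The *score* $s\in\Delta_k$ of an individual is the vector of their true class probabilities.

**Definition 1** (Population). A population $\mathcal P$ with $k$ classes is a finite set of groups $a$, with weights $w_a$ summing to one and score distributions $r_a$ on $\Delta_k$.

Every population arises from a classification problem: use $s$ as the input and draw the label from $s$. With $W_1$ taken under the $\ell_1$ metric, set
$$\mathrm{Err}_a(q)=\tfrac12W_1(r_a,q),\qquad \mathrm{Err}(q)=\sum_a w_a\mathrm{Err}_a(q),\qquad \mathrm{Err}^*=\min_{q\in\Delta_k}\mathrm{Err}(q).$$
Transporting every group optimally to $q$ gives a DP classifier with error $\mathrm{Err}(q)$, and $\mathrm{Err}^*$ is the least error of any DP classifier (Xian et al., 2022, Theorems 3 and 8).

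To isolate the effect of sampling groups, we assume that $r_a$ is known exactly whenever group $a$ is encountered.

**Definition 2** (Group Complexity). Draw groups $a_1,\dots,a_m$ independently from $w$. Their *barycenters* are the elements of $\hat B=\arg\min_{q\in\Delta_k}\sum_j\mathrm{Err}_{a_j}(q)$. Let
$$\mathcal E_m(\mathcal P)=\mathbb E\max_{q\in\hat B}\mathrm{Err}(q)-\mathrm{Err}^*.$$
Let $M(k,\epsilon)$ be the largest $m$ such that $\mathcal E_m(\mathcal P)\ge\epsilon$ for some population with $k$ classes, or $0$ if there is no such $m$.

**Locally Decodable Codes.** We use the smooth codes of Katz and Trevisan (2000), with a single parameter.

**Definition 3** (Local Code). A map $C:\{0,1\}^t\to\{0,1\}^n$ is *$d$-local* if, for each $a\in[t]$, there is a random pair $(T,g)$ with $T\subseteq[n]$ and $g:\{0,1\}^T\to\{0,1\}$ such that, for all $i$ and $x$,
$$|T|\le d,\qquad \mathbb P(i\in T)\le d/n,\qquad \mathbb P\big(g(C(x)|_T)=x_a\big)\ge 2/3.$$
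Let $\Lambda(n,d)$ be the largest $t$ for which a $d$-local code of length at most $n$ exists.

If a $1/(12d)$ fraction of the codeword is corrupted, these decoders still succeed with probability at least $7/12$. Conversely, a binary LDC with constant query count, corruption rate and decoding advantage is $d$-local for some constant $d$. This follows from Katz and Trevisan (2000) and majority voting.

## 3 Generalization Across Groups as a Coding Problem

Our main result compares the statistical quantity $M$ with the coding quantity $\Lambda$ in both directions.

**Theorem 1** (Barycenters and Local Codes).

(i) *For all $d\ge1$ and $k\ge3$, with $\epsilon_d=2^{-d}/(12d(d+1))$,*
$$M(k,\epsilon_d)\ \ge\ \Big\lfloor \tfrac12\,\Lambda\big(\lfloor (k-1)/2\rfloor,\,d\big)\Big\rfloor .$$

(ii) *For every $\epsilon\in(0,1)$ there is an integer $d$ such that, for all $k$,*
$$M(k,\epsilon)\ \le\ d\cdot\Lambda(dk,\,d).$$

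**Remarks.** Part (i) does not require the code to be linear or its decoder to be error-free. Part (ii) assumes nothing about the score distributions, and its proof gives $d=\exp(O(\epsilon^{-4}\log(2/\epsilon)))$.

The theorem concerns exact solutions of the barycenter problem. Since $\mathrm{Err}_a$ is convex and Lipschitz in $\ell_1$, one pass of entropic mirror descent over the sampled groups has expected excess error $O(\sqrt{\log k/m})$ (Nemirovski et al., 2009). The lower bounds in Section 4 show that solving the problem exactly can be far worse.

**Example.** Let the classes be the $k=2^t$ vertices of the cube $\{0,1\}^t$, with $t$ equally weighted groups. An individual in group $a$ is a uniformly random edge in direction $a$, with score $1/2$ on each endpoint. The uniform $q$ attains the Bayes error $1/2$ on every group.

Let $S$ be the set of sampled groups, and let $q_S$ be uniform on $\{z:\sum_{a\in S}z_a\text{ is even}\}$. For $a\in S$, each edge has exactly one endpoint in this set, so the error is again $1/2$ and $q_S$ is a barycenter. For $a\notin S$, half of the edges have no endpoint in the set, and the error is $3/4$. The excess error is therefore $(1-|S|/t)/4$. The support of $q_S$ is the zero set of the Hadamard codeword of $S$.

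### 3.1 From Codes to Populations

We build groups from supply and demand problems. A *demand* is a finite measure $\nu$ on the subsets of a finite ground set. Given capacities $c\ge0$, the amount $\nu(K)$ may be divided among the elements of $K$, and element $i$ may serve at most $c_i$ in total. The *shortfall* $U(\nu,c)$ is the least total amount left unserved.

**Lemma 2.** *Let $R\ge1$, and let $\nu$ be a demand of total mass at most $1$ on subsets of $[k]$ of size at most $R$. There are a score distribution $r$ and a constant $b$ such that*
$$\tfrac12W_1(r,q)=b+U(\nu,q)/R\qquad\text{for all }q\in\Delta_k.$$

We call $r$ the group with demand $\nu$ and *scale* $R$.

A *literal* is a pair $(i,b)\in[n]\times\{0,1\}$. For a word $y\in\{0,1\}^n$, let $\chi_y$ give capacity $1$ to the true literals $(i,y_i)$ and capacity $0$ to the others.

**Definition 4** (Tester). A $(D,\kappa)$-*tester* for $C:\{0,1\}^t\to\{0,1\}^n$ consists of a number $\theta\in[0,1]$ and demands $\nu_1,\dots,\nu_t$. Each demand has total mass at most $n$ and is supported on sets of at most $D$ literals. For all $x$ and $a$, we require
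$$U(\nu_a,\chi_{C(x)})\le\theta n\ \text{ if }x_a=0,\qquad U(\nu_a,\chi_{C(x)})\ge(\theta+\kappa)n\ \text{ if }x_a=1.$$

**Lemma 3.** *Suppose $C$ has a $(D,\kappa)$-tester and $k\ge2n+1$. Then some population with $k$ classes has $\mathcal E_m\ge\kappa/(4(D+1))$ for all $1\le m\le t/2$.*

**Lemma 4.** *Every $d$-local code has a $(d,\,2^{-d}/(3d))$-tester.*

In Lemma 3, the classes are the literals together with one overflow class that absorbs the baseline shortfall $\theta n$. The codeword of the set of unseen groups then serves every sampled group perfectly and every unseen group badly. Lemmas 3 and 4 together give Theorem 1(i). All three lemmas are proved in Appendix A.1.

### 3.2 From Populations to Codes

For the converse we need a decoder. The following lemma supplies one.

**Lemma 5** (Transport Costs Are Local). *For every $\gamma\in(0,1)$ there is a number $d_0$ with the following property. For every $k$ and every score distribution $r$ with mean $p\in\Delta_k$, there is a random pair $(I,Z)$, consisting of a set $I\subseteq[k]$ and a real function $Z$, such that*
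$$|I|\le d_0,\qquad \mathbb P(i\in I)\le d_0\,p_i,\qquad \mathbb P\big(|Z(q|_I)-\mathrm{Acc}_r(q)|\le\gamma\big)\ge2/3$$
*for all $i\in[k]$ and $q\in\mathbb R^k_{\ge0}$. Here $\mathrm{Acc}_r(q)=1-\frac12W_1(r,q)$ on $\Delta_k$, extended to $\mathbb R^k_{\geq 0}$ by Eq. (2) below.*

**Proof Sketch.** A probability vector has at most $1/\tau$ entries of size $\tau$ or more, so each individual matters to only a few classes. We run a stochastic subgradient method on the dual transport problem. In a suitably weighted norm, the number of steps does not depend on $k$, and each coordinate update looks at one individual. The output therefore depends on boundedly many coordinates of $q$.

To obtain Theorem 1(ii), suppose the barycenter of $m$ groups overfits. Then there are $\Omega_\epsilon(m)$ groups whose errors can be made high or low in any prescribed pattern by the choice of $q$. We treat the pattern as the message, a rounding of $q$ as the codeword, and Lemma 5 as the decoder. Full proofs are in Appendices A.2 and A.3.

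## 4 Explicit Bounds on the Number of Groups

The results of this section are proved in Appendix B.

### 4.1 The Realizable Case

Label noise is necessary for any dependence on $k$, and any fixed amount of it is sufficient.

**Proposition 6.** *If the Bayes error is zero, that is, every $r_a$ is supported on the vertices, then $\mathcal E_m(\mathcal P)\le1/\sqrt m$. On the other hand, for every population $\mathcal P$ and $\beta\in(0,1)$, there is a population $\mathcal P'$ with one more class and Bayes error at most $\beta$ such that $\mathcal E_m(\mathcal P')\ge\beta\,\mathcal E_m(\mathcal P)$ for all $m$.*

### 4.2 The General Case

Theorem 1 transfers the known bounds on LDCs to barycenters.

**Corollary 7.**

(a) *For every $\epsilon>0$ there is $c>0$ such that $M(k,\epsilon)=O(k^{1-c})$.*

(b) *For every $c\ge1$ there is $\epsilon>0$ such that $M(k,\epsilon)\ge\exp((\ln\ln k)^c)$ for all large $k$.*

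(c) *There are $\epsilon,c>0$ with $M(k,\epsilon)\ge k^c$ for all large $k$ if and only if, for some constant $d$, there are $d$-local codes of length $t^{O(1)}$ for all large $t$.*

To our knowledge, the existence of the codes in (c) is open.

### 4.3 The Case of a Unique Barycenter

Definition 2 uses the worst barycenter, so one might hope that a good tie-breaking rule prevents overfitting. The next result rules this out. It also gives a nearly linear lower bound when the target error shrinks slowly with $k$.

**Theorem 8** (Unique Barycenters Overfit). *Fix $c\ge1$ and $\alpha\in(0,1)$, and take either*

(a) *$m_k=\exp((\ln\ln k)^c)$, with $\epsilon_k$ a suitable positive constant depending only on $c$; or*

(b) *$m_k=k^{1-\alpha}$ and $\epsilon_k=(\log_2k)^{-6/\alpha}/1600$.*

*For all large $k$ there is a population with $k$ classes such that, for every $m\le m_k$, with probability at least $1-36e^{-m/72}$, the barycenter $\hat q$ is unique and $\mathrm{Err}(\hat q)-\mathrm{Err}^*\ge\epsilon_k$.*

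Thus, although $M(k,\epsilon)$ is sublinear in $k$ for each fixed $\epsilon$, no bound of the form $k^{0.99}\mathrm{poly}(1/\epsilon)$ holds.

The proof has two ingredients. The first adds 36 groups that force the barycenter to run the encoding circuit on the list of unseen groups.

**Lemma 9.** *Suppose $C:\{0,1\}^t\to\{0,1\}^n$ has a $(D,\kappa)$-tester with $D\ge2$, and is computed by a circuit with $N_0$ gates of fan-in at most two. There is $k_0=O(N_0+n+t)$ such that, for every $k\ge k_0$, some population with $k$ classes has the following property. For each $m\le t/2$, with probability at least $1-36e^{-m/72}$, the barycenter is unique and has excess error at least $\kappa/(20(D+1))$.*

The second removes the exponential loss in Lemma 4 for Reed–Muller codes.

**Lemma 10.** *Let $Q\ge4$ be a power of two and let $1\le v\le Q$. There is a code with message length $t\ge(Q/2v)^v$, with length and circuit size $O(Q^{v+2})$, that has a $(Q-1,\ 1/(10Q^2))$-tester.*

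## 5 Further Related Work

**Locally Decodable Codes.** Katz and Trevisan (2000) proved the first lower bounds on the length of LDCs, and Kerenidis and de Wolf (2004) strengthened them. Matching-vector constructions are due to Yekhanin (2008) and Efremenko (2012). A recent preprint (arXiv:2612.15483, Theorem 25) reports LDCs of length $2^{2^{O((\log\log t)^2)}}$. By Theorem 1(i), constant-query binary codes of that length raise Corollary 7(b) to $\exp(\exp(\Omega(\sqrt{\log\log k})))$. None of our proofs depends on that preprint.

**Techniques.** Simulating a bounded number of rounds of an iterative method locally goes back to Parnas and Ron (2007). Nguyen and Onak (2008) gave constant-time estimates of matching size in bounded-degree graphs. Lemma 5 is in this spirit, but it has no degree bound and it controls the distribution of the queries. The evaluation of circuits by linear programs, used in Lemma 9, is due to Dobkin et al. (1979). The parity identity in Lemma 10 is related to quadratizations of symmetric functions (Anthony et al., 2016).

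## 6 Conclusion

We have shown that the barycenter behind the optimal DP classifier can overfit its groups to the extent that locally decodable codes exist, and no further. This gives a sublinear upper bound on the number of groups for every fixed target error, and a nearly linear lower bound for inverse-polylogarithmic error.

We have not determined the growth of $M(k,\epsilon)$ for constant $\epsilon$. By Theorem 1, doing so amounts to determining the optimal length of constant-query LDCs. The relation between $\epsilon$ and $d$ also differs in the two directions of the theorem, and tightening it remains open.

## A Omitted Proofs from Section 3

We use throughout that $\frac12\|s-e_i\|_1=1-s_i$ for $s\in\Delta_k$.

### A.1 The Lower Bound

**Proof of Lemma 2.** Let $r$ put mass $\nu(K)$ on the score
$$s_K=\frac{\mathbf 1_K}{R}+\Big(1-\frac{|K|}{R}\Big)\frac{\mathbf 1}{k}\in\Delta_k,$$
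and its remaining mass on $\mathbf 1/k$. Sending $s_K$ to $e_i$ costs $\mathbf 1\{i\notin K\}/R$ plus a term that does not depend on $i$. The cost for the remaining mass does not depend on $i$ either.

An optimal coupling therefore minimizes the amount of demand sent outside its own set. Every coupling of $r$ and $q$ gives a way of serving the demand within capacities $q$. Conversely, every way of serving it extends to a coupling, by pairing the leftover mass with the leftover capacity. So the minimum is $U(\nu,q)$. ∎

**Proof of Lemma 3.** The classes are the $2n$ literals, an overflow class $\star$, and $k-2n-1$ unused classes. Put $\mu=1/((1+\theta)n)$ and
$$q^x=\mu\,\chi_{C(x)}+\mu\theta n\,e_\star\in\Delta_k .$$
Group $a\in[t]$ has weight $1/t$, scale $D+1$, and demand $\tilde\nu_a(K\cup\{\star\})=\mu\,\nu_a(K)$. This demand has total mass at most $\mu n\le1$. Since $\star$ can serve any of it,
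$$U(\tilde\nu_a,q^x)=\mu\big(U(\nu_a,\chi_{C(x)})-\theta n\big)_+ .\tag{1}$$
This is $0$ if $x_a=0$, and at least $\mu\kappa n\ge\kappa/2$ if $x_a=1$.

Given the sample, let $x$ be the indicator of the unsampled groups. Then $q^x$ has zero shortfall on every sampled group, so it is a barycenter by Lemma 2. The vector $q^0$ has zero shortfall on all groups. At least half of the groups are unsampled, so $\mathrm{Err}(q^x)-\mathrm{Err}(q^0)\ge\kappa/(4(D+1))$. ∎

**Proof of Lemma 4.** Draw the decoder $(T,g)$ of bit $a$. For each $u\in\{0,1\}^T$ with $g(u)=1$, put mass $n2^{-d}/d$ on the set $\{(i,1-u_i):i\in T\}$. Let $\nu_a$ be the expectation of this random measure.

Its total mass is at most $n/d$. The sets that involve coordinate $i$ have mass at most $\mathbb P(i\in T)\,n/d\le1$. So under capacities $\chi_y$, all sets that contain a true literal can be served in full simultaneously. The set indexed by $u$ has no true literal exactly when $u=y|_T$. Hence
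$$U(\nu_a,\chi_y)=\frac{n2^{-d}}{d}\,\mathbb P\big(g(y|_T)=1\big).$$
For $y=C(x)$, the probability is at most $1/3$ if $x_a=0$ and at least $2/3$ if $x_a=1$. Take $\theta=\kappa=2^{-d}/(3d)$. ∎

### A.2 Locality of Transport Costs

Call a measurable map $h:\Delta_k\to\mathbb R^k_{\ge0}$ a *partial assignment* if $\|h(s)\|_1\le1$ for all $s$. For $q\in\mathbb R^k_{\ge0}$, define
$$\mathrm{Acc}_r(q)=\sup\big\{\mathbb E_r\langle s,h(s)\rangle:\ h\text{ is a partial assignment and }\mathbb E_r h\le q\big\}\in[0,1].\tag{2}$$
If $q\in\Delta_k$, any feasible $h$ can be completed to a coupling without lowering its value. So in that case $\mathrm{Acc}_r(q)=1-\frac12W_1(r,q)$.

**Lemma 11.** *If $r$ has mean $p$ and $0\le q'\le q$, then*
$$0\le \mathrm{Acc}_r(q)-\mathrm{Acc}_r(q')\le\min\Big\{\|q-q'\|_1,\ \sum_{i:\,q_i'<q_i}p_i\Big\}.$$

**Proof.** The first inequality is immediate. Given $h$ feasible for $q$, multiply $h_i$ by $q_i'/q_i$ whenever $q'_i<q_i$. The result is feasible for $q'$. Since $\mathbb E[s_ih_i]\le\min(p_i,q_i)$, such a class loses at most $\min(p_i,\,q_i-q_i')$. ∎

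**Proof of Lemma 5.** *Step 1: removing small scores.* Set $\tau=\gamma/2$, $K(s)=\{i:s_i\ge\tau\}$, and $\pi_i=\mathbb P_r(i\in K(s))$. Then
$$|K(s)|\le1/\tau,\qquad \pi_i\le p_i/\tau,\qquad \sum_i\pi_i\le1/\tau .$$
Let $\mathcal H$ be the set of partial assignments with $h_i(s)=0$ for $i\notin K(s)$. Let $\mathrm{Acc}'(q)$ be the value of Eq. (2) restricted to $\mathcal H$. Then
$$\mathrm{Acc}_r(q)-\tau\le\mathrm{Acc}'(q)\le\mathrm{Acc}_r(q).$$
From now on we ignore the classes with $\pi_i=0$. Put $z_i=\min(q_i/\pi_i,1)$. Every $h\in\mathcal H$ satisfies $\mathbb Eh_i\le\pi_i$, so the constraints can be written as $\mathbb Eh_i\le\pi_iz_i$.

*Step 2: duality.* Scaling down an overfull class loses at most its excess mass. Therefore
$$\mathrm{Acc}'(q)=\sup_{h\in\mathcal H}\ \min_{\psi\in[0,1]^k}\Big\{\mathbb E\langle s,h\rangle+\sum_i\psi_i(\pi_iz_i-\mathbb Eh_i)\Big\}.$$
The expression in braces is affine in each argument, $\mathcal H$ is convex, and the cube is compact. By the minimax theorem, $\mathrm{Acc}'(q)=\min_{\psi\in[0,1]^k}G(\psi)$, where $G(\psi)=\mathbb E_r\,\phi(s,\psi)$ and
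$$\phi(s,\psi)=\sum_{i\in K(s)}z_i\psi_i+\max\big(\{0\}\cup\{s_i-\psi_i:i\in K(s)\}\big).$$
Let $c(s,\psi)$ be the smallest index in $K(s)$ attaining this maximum if the maximum is positive, and let $c(s,\psi)=0$ otherwise. The function $G$ is convex, and it has a subgradient with coordinates $\pi_iz_i-\mathbb P_r(c(s,\psi)=i)$.

*Step 3: a short iteration.* Let $L=\lceil\tau^{-4}\rceil$ and $\eta=L^{-1/2}$. For $0\le l<L$ and each $i$, independently draw $s^{l,i}$ from $r$ conditioned on $i\in K(s)$. Start from $\psi^0=0$, and let $\psi^{l+1}_i$ be the projection onto $[0,1]$ of $\psi^l_i-\eta g^l_i$, where
$$g_i^l=z_i-\mathbf 1\{c(s^{l,i},\psi^l)=i\}\in[-1,1].$$
Given $\psi^l$, the mean of $(\pi_ig^l_i)_i$ is the subgradient from Step 2. Write $\|u\|_\pi^2=\sum_i\pi_iu_i^2$, and let $\psi^*$ minimize $G$. Coordinatewise projection does not increase this norm's distance to $\psi^*$, so
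$$\mathbb E\|\psi^{l+1}-\psi^*\|_\pi^2\le\mathbb E\|\psi^{l}-\psi^*\|_\pi^2-2\eta\,\mathbb E[G(\psi^l)-G(\psi^*)]+\eta^2/\tau .$$
Summing over $l$ and using $\|\psi^*\|^2_\pi\le1/\tau$ gives
$$0\le\frac1L\sum_{l<L}\mathbb E\,G(\psi^l)-\mathrm{Acc}'(q)\le\frac1{\tau\sqrt L}\le\tau .$$

Now draw $l$ uniformly from $\{0,\dots,L-1\}$ and $s\sim r$, independently of everything else, and put $Z_1=\phi(s,\psi^l)$. Then $|\mathbb EZ_1-\mathrm{Acc}_r(q)|\le\tau$. Also $0\le Z_1\le2/\tau$, so its variance is at most $\tau^{-2}$. Let $Z$ be the average of $B=\lceil3\tau^{-4}\rceil$ independent copies of $Z_1$. By Chebyshev's inequality, $|Z-\mathrm{Acc}_r(q)|\le2\tau=\gamma$ with probability at least $2/3$.

*Step 4: the queries.* Condition on $l$. Define $I_l=K(s)$ and, for $j=l-1,\dots,0$,
$$I_j=\bigcup_{i\in I_{j+1}}K(s^{j,i})\ \supseteq\ I_{j+1}.$$
These sets do not depend on $q$. Given the draws, $\psi^{j+1}$ on $I_{j+1}$ is determined by $z$ on $I_{j+1}$ and $\psi^j$ on $I_j$. So $Z_1$ depends on $q$ only through $q|_{I_0}$, and $|I_0|\le\tau^{-L}$.

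We claim that $\mathbb P(i\in I_j)\le\tau^{-(l-j)}\pi_i$ for all $i$. This holds for $j=l$. The set $I_{j+1}$ is independent of the draws $s^{j,\cdot}$, so by downward induction
$$\mathbb P(i\in I_j)\le\sum_{i'}\tau^{-(l-j-1)}\pi_{i'}\,\mathbb P_r\big(i\in K(s)\mid i'\in K(s)\big)=\tau^{-(l-j-1)}\,\mathbb E_r\big[|K(s)|\,\mathbf 1\{i\in K(s)\}\big].$$
The right side is at most $\tau^{-(l-j)}\pi_i$, which proves the claim. In particular, $\mathbb P(i\in I_0)\le\tau^{-L}p_i$. Let $I$ be the union of the $B$ copies of $I_0$, and take $d_0=B\tau^{-L}$. ∎

### A.3 The Upper Bound

A set $\mathcal F\subseteq[0,1]^m$ is said to *$\delta$-shatter* $J\subseteq[m]$ if there are levels $b_j$ with the following property. For every $x\in\{0,1\}^J$, some $f\in\mathcal F$ has $f_j\le b_j$ whenever $x_j=0$ and $f_j\ge b_j+\delta$ whenever $x_j=1$. Let $\mathrm{vc}(\mathcal F,\delta)$ be the largest size of such a set $J$. Let $\mathcal N(\mathcal F,\delta)$ be the covering number of $\mathcal F$ at radius $\delta$ in the norm $m^{-1/2}\|\cdot\|_2$.

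**Theorem 12** (Mendelson and Vershynin, 2003, Theorem 1). *There are absolute constants $c_1>0$ and $c_2\in(0,1]$ such that $\ln\mathcal N(\mathcal F,\delta)\le c_1\,\mathrm{vc}(\mathcal F,c_2\delta)\ln(2/\delta)$ for all $\delta\in(0,1)$.*

**Proof of Theorem 1(ii).** Suppose $\mathcal E_m(\mathcal P)\ge\epsilon$.

*Step 1: symmetrization.* Let $\mathrm{Acc}=1-\mathrm{Err}$, let $\widehat{\mathrm{Acc}}$ be the corresponding average over the sampled groups, and let $q^*$ minimize $\mathrm{Err}$. Every barycenter $q$ satisfies
$$\mathrm{Err}(q)-\mathrm{Err}^*\le(\mathrm{Acc}-\widehat{\mathrm{Acc}})(q^*)+(\widehat{\mathrm{Acc}}-\mathrm{Acc})(q).$$
The first term has mean zero, so $\mathbb E\sup_q(\widehat{\mathrm{Acc}}-\mathrm{Acc})(q)\ge\epsilon$. By symmetrization, there is a fixed list of score distributions $r_1,\dots,r_m$ such that, for independent uniform signs $\sigma_j$,
$$\mathbb E_\sigma\sup_{q\in\Delta_k}\frac1m\sum_j\sigma_j\mathrm{Acc}_{r_j}(q)\ge\epsilon/2 .$$

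*Step 2: truncation and shattering.* Let $p_j$ be the mean of $r_j$, let $\bar p=\frac1m\sum_jp_j$, and let $\lambda=4/\epsilon$. For $q\in\Delta_k$, let $q'=\min(q,\lambda\bar p)$ coordinatewise. Lemma 11 gives
$$\frac1m\sum_j|\mathrm{Acc}_{r_j}(q)-\mathrm{Acc}_{r_j}(q')|\le\sum_{i:\,q_i>\lambda\bar p_i}\bar p_i\le\frac\epsilon4 .$$
Hence the set $\mathcal F=\{(\mathrm{Acc}_{r_j}(q))_{j\le m}:0\le q\le\lambda\bar p\}$ has Rademacher average at least $\epsilon/4$. Massart's finite-class bound, applied to a cover of $\mathcal F$, gives
$$\epsilon/4\le\epsilon/8+\sqrt{2\ln\mathcal N(\mathcal F,\epsilon/8)/m}.$$
Put $\gamma=c_2\epsilon/64$. By Theorem 12, $\mathcal F$ $8\gamma$-shatters a set $J$ with
$$|J|\ge\frac{\epsilon^2m}{128\,c_1\ln(16/\epsilon)}.\tag{3}$$
Let $b_j$ be the levels, and let $q^x\le\lambda\bar p$ realize the pattern $x\in\{0,1\}^J$.

*Step 3: the encoder.* For each class with $\bar p_i>0$, write the integer $u_i=\lfloor q_i^x/(\gamma\bar p_i)\rfloor\le\lambda/\gamma$ using $\ell=\lceil\log_2(1+\lambda/\gamma)\rceil$ bits. Repeat this block $\lceil k\bar p_i\rceil$ times. The concatenation of all blocks is $C(x)$, and its length is $n\le2\ell k$.

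*Step 4: the decoder.* Fix $j\in J$. Call class $i$ *usable* if $\bar p_i>0$ and $p_{j,i}\le(\lambda/\gamma)\bar p_i$. Let $\tilde q_i=\gamma\bar p_iu_i$ on usable classes and $\tilde q_i=0$ elsewhere. On the other classes, $q_i^x\le\lambda\bar p_i\le\gamma p_{j,i}$. So $\tilde q\le q^x$ and $\|q^x-\tilde q\|_1\le2\gamma$.

The decoder draws $(I,Z)$ from Lemma 5 for $r_j$. It reads one uniformly random copy of $u_i$ for each usable $i\in I$, which determines $\tilde q|_I$. It outputs $1$ if and only if $Z(\tilde q|_I)>b_j+4\gamma$. By Lemmas 5 and 11, with probability at least $2/3$ the estimate is within $3\gamma$ of $\mathrm{Acc}_{r_j}(q^x)$, and then the output equals $x_j$.

The decoder reads at most $\ell d_0$ bits. A given bit belonging to a usable class $i$ is read with probability at most
$$\frac{d_0\,p_{j,i}}{k\bar p_i}\le\frac{d_0\lambda}{\gamma k}\le\frac{2\ell d_0\lambda}{\gamma n},$$
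and other bits are never read.

Choose an integer $d$ that is at least $2\ell d_0\lambda/\gamma$ and at least $128c_1\epsilon^{-2}\ln(16/\epsilon)$. It depends only on $\epsilon$. The code is $d$-local and has length at most $dk$, so Eq. (3) gives $m\le d\,|J|\le d\,\Lambda(dk,d)$. ∎

## B Omitted Proofs from Section 4

**Proof of Proposition 6.** If $r_a$ is supported on the vertices and has mean $p_a$, then $\mathrm{Acc}_{r_a}(q)=\sum_i\min(p_{a,i},q_i)$. This is the histogram intersection kernel (Barla et al., 2003). It equals $\langle\Phi(p_a),\Phi(q)\rangle$ in $L^2([k]\times[0,1])$, where $\Phi(q)(i,u)=\mathbf 1\{u<q_i\}$ has norm one. By the first inequality in Step 1 of Appendix A.3 and Cauchy–Schwarz,
$$\mathcal E_m(\mathcal P)\le\mathbb E\Big\|\frac1m\sum_j\Phi(p_{a_j})-\sum_aw_a\Phi(p_a)\Big\|\le\frac1{\sqrt m}.$$

For the second claim, put $r_a'=\beta r_a+(1-\beta)\delta_{e_{k+1}}$, where the scores from $r_a$ give probability zero to the new class. Then
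$$\mathrm{Acc}_{r_a'}(q')=\min(q'_{k+1},1-\beta)+\beta\,\mathrm{Acc}_{r_a}(q'_{1:k}/\beta).$$
By Lemma 11, moving mass into or out of the last class until it has mass $1-\beta$ lowers no group's accuracy. On vectors of the form $(\beta q,1-\beta)$, the error of group $a$ is $\beta\,\mathrm{Err}_a(q)$. So every barycenter for $\mathcal P$ lifts to a barycenter for $\mathcal P'$ with $\beta$ times its excess error. ∎

We use two published results on codes.

- **Katz and Trevisan (2000).** For fixed $d\ge2$, a $d$-query binary LDC with constant corruption rate and decoding advantage has length $\Omega(t^{d/(d-1)})$. Hence $\Lambda(n,d)=O_d(n^{1-1/d})$.
- **Efremenko (2012).** For fixed $\rho\ge2$, there is a fixed finite field of characteristic two over which there are linear codes of every dimension $t$ and length $\exp(\exp(O((\ln t)^{1/\rho}(\ln\ln t)^{1-1/\rho})))$. Each message symbol is recovered exactly from at most $2^\rho$ non-adaptive queries, each uniformly distributed.

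Restricting Efremenko's code to binary messages and writing its symbols in binary gives an $\mathbb F_2$-linear $d$-local code, with $d$ depending only on $\rho$.

**Proof of Corollary 7.** Part (a) follows from Theorem 1(ii) and the Katz–Trevisan bound.

For (b), take Efremenko's code with $\rho>2c$ and $t=2\lceil\exp((\ln\ln k)^c)\rceil$. Its length satisfies $\ln\ln n=o(\ln\ln k)$, so $n=k^{o(1)}$. Apply Theorem 1(i).

In (c), the "if" direction is Theorem 1(i). Conversely, suppose $M(k,\epsilon)\ge k^c$ for large $k$. Theorem 1(ii) gives $\Lambda(dk,d)\ge k^c/d$. Take $k=\lceil(dt)^{1/c}\rceil$ and fix any surplus message bits to zero. ∎

**Proof of Lemma 9.** *Step 1: preparing the circuit.* Add copy gates so that the outputs are distinct wires that feed no gate, and every wire feeds at most two gates. The circuit now has $N_1=O(N_0+n+t)$ wires.

Extend each output by a chain of $\lceil N_1/n\rceil$ copy gates, and declare the new wires to be the outputs. The repeated code still has a $(D,\kappa)$-tester, obtained by placing one copy of each $\nu_a$ on each repetition. We keep the notation $n,\nu_a$ for the repeated code. The total number of wires $N$ now satisfies $n<N\le2n$ and $N=O(N_1)$. The input wires $v_1,\dots,v_t$ are not outputs.

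For each gate and each assignment $u$ to its input wires, form a *clause*. It consists of the literals $(v,1-u_v)$ for the gate's input wires $v$, together with the literal giving the gate's output wire its correct value on $u$. A clause involves at most three wires, and a wire occurs in at most twelve clauses. So each clause shares a wire with at most 33 others. Greedy coloring splits the clauses into 34 families, in each of which no two clauses share a wire.

*Step 2: the population.* The classes are the $2N$ literals, the overflow class $\star$, and any number of unused classes, so $k_0=2N+1$. Put
$$\mu=\frac1{N+\theta n},\qquad R=D+1,\qquad R'=R\max(t,\,30/\kappa).$$
Note that $\mu n\ge1/3$. We use Lemma 2 to build the following groups. Each demand has total mass at most one.

- The *frame group* has demand $\mu$ on $\{(v,0),(v,1)\}$ for every wire $v$, and demand $\mu\theta n$ on $\{\star\}$. These sum to exactly one.
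- Each of 34 *gate groups* has demand $\mu$ on every clause of one family.
- The *preference group* has demand $\mu$ on $\{(v_a,1)\}$ for every $a\in[t]$.
- *Data group* $a\in[t]$ has demand $\mu\nu_a(K)$ on each $K\cup\{\star\}$, and demand $\mu$ on $\{(v_a,0)\}$.

The preference group has scale $R'$ and all others have scale $R$. The first 36 groups have weight $1/72$ each, and the data groups have weight $1/(2t)$ each.

For $x\in\{0,1\}^t$, let $q^x$ put mass $\mu\theta n$ on $\star$ and mass $\mu$ on each literal that is true when the circuit is run on $x$. It has zero shortfall on the frame and gate groups. As in Eq. (1), its shortfall on data group $a$ is zero if $x_a=0$, and at least $\mu\kappa n\ge\kappa/3$ if $x_a=1$.

*Step 3: uniqueness.* With probability at least $1-36e^{-m/72}$, the sample contains each of the first 36 groups. Assume that it does. Let $S$ be the set of sampled data groups, and let $x$ be the indicator of its complement.

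For $q\in\Delta_k$, let $H(q)$ be the sum of the shortfalls of the frame group, the gate groups, and the data groups in $S$. Let $F(q)=\sum_{a\notin S}(\mu-q_{v_a,1})_+$. For every $a$,
$$(\mu-q_{v_a,1})_+\ \ge\ \mu-(\mu-q_{v_a,0})_+-(q_{v_a,0}+q_{v_a,1}-\mu)_+ .$$
The middle term $(\mu-q_{v_a,0})_+$ is at most the shortfall of data group $a$. The frame's sets are disjoint and its demands sum to one, so its shortfall is at least $\sum_v(q_{v,0}+q_{v,1}-\mu)_+$. Summing the display over $a\in S$ shows that the shortfall of the preference group is at least $\mu|S|-H(q)+F(q)$.

Suppose the preference group was drawn $m_0\ge1$ times. Then $m_0/R'\le1/(2R)$, because $m_0\le t/2$. Up to the additive constants from Lemma 2, the empirical objective at $q$ is at least
$$\frac{H(q)}R+\frac{m_0}{R'}\big(\mu|S|-H(q)+F(q)\big)\ \ge\ \frac{m_0\mu|S|}{R'}+\frac{H(q)}{2R}+\frac{F(q)}{R'} .$$
At $q^x$ the objective equals $m_0\mu|S|/R'$. So every barycenter $q$ has $H(q)=F(q)=0$.

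These equalities determine $q$. The frame forces mass exactly $\mu$ on the two literals of each wire together, mass $\mu\theta n$ on $\star$, and no mass elsewhere. The singleton demands of the data groups in $S$, together with $F(q)=0$, force $q_{v_a,x_a}=\mu$ for every $a$. If the mass of each input wire of a gate lies on its true literal, the corresponding clause forces the same for the output wire. By induction along the circuit, $q=q^x$.

*Step 4: the excess error.* The unsampled data groups have total weight at least $1/4$. The error of the preference group varies by at most $1/R'$. Therefore
$$\mathrm{Err}(q^x)-\mathrm{Err}(q^0)\ge\frac{\kappa}{12R}-\frac1{R'}\ge\frac\kappa{20R}.\qquad∎$$

**Proof of Lemma 10.** *Step 1: the code.* Let $d=Q-1$ and $h=\lfloor(Q-2)/v\rfloor+1$, so that $Q/(2v)\le h<Q$. Fix $H\subseteq\mathbb F_Q$ of size $h$, and index the message bits by $H^v$. Then $t=h^v\ge(Q/2v)^v$.

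Let $f_x$ be the polynomial on $\mathbb F_Q^v$, of degree less than $h$ in each variable, with $f_x(a)=x_a$ for $a\in H^v$. Its total degree is at most $Q-2$. Fix an $\mathbb F_2$-linear map $\varphi:\mathbb F_Q\to\mathbb F_2$ with $\varphi(1)=1$. The codeword consists of $5d$ copies of $\varphi(f_x(z))$ for each $z\in\mathbb F_Q^v$, so $n=5dQ^v$.

To encode, interpolate one variable at a time. Each of the $v$ rounds computes at most $Q^v$ fixed linear combinations of $h$ field elements. Since $vh\le2Q$, the circuit has size $O(vhQ^v\log^2Q+n)=O(Q^{v+2})$.

Because $\sum_{\xi\in\mathbb F_Q}\xi^e=0$ for $0\le e\le Q-2$, the values of $f_x$ on any line sum to zero. So on each line through $a$, the parity of the bits at the $d$ other points is $x_a$.

*Step 2: a demand that computes parity.* Consider bits $y_1,\dots,y_d$, of which $\omega$ equal one. We combine the following pieces, each placed on its own copies of the bits it uses.

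1. Take two pieces for $l=0$, and four pieces for each integer $1\le l<d/2$, with demand $d-2l$ on $\{(1,0),\dots,(d,0)\}$. Such a piece has shortfall $(\omega-2l)_+$. The total is
$$2\omega+4\sum_{l\ge1}(\omega-2l)_+=\omega^2+(\omega\bmod2).$$
2. For each ordered pair $i\ne j$, take demand $1$ on $\{(i,1),(j,0)\}$. The total shortfall is $\omega(d-\omega)$.
3. Take $d$ pieces with demand $d$ on $\{(1,1),\dots,(d,1)\}$. The total shortfall is $d(d-\omega)$.

The shortfalls add up to $d^2+(\omega\bmod2)$. Each bit is used by at most $2d+2(d-1)+d\le5d$ pieces, so there are enough copies.

*Step 3: the tester.* Let $\nu_a$ consist of one such construction on each of the $(Q^v-1)/d$ lines through $a$, with $a$ itself removed. These punctured lines are disjoint, so all pieces occupy disjoint coordinates. The demand of each piece is at most the number of coordinates it occupies, so $\nu_a$ has total mass at most $n$. Finally,
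$$U(\nu_a,\chi_{C(x)})=\frac{Q^v-1}{d}\,(d^2+x_a).$$
Take $\theta n=d(Q^v-1)$. The gap is $(Q^v-1)/d\ge n/(10d^2)\ge n/(10Q^2)$. ∎

**Proof of Theorem 8.** For (a), use the code from the proof of Corollary 7(b). It is linear, so it has a circuit of size $O(nt)=k^{o(1)}$. Apply Lemmas 4 and 9.

For (b), let $Q$ be the power of two with $(\log_2k)^{2/\alpha}\le Q<2(\log_2k)^{2/\alpha}$, and let $v=\lfloor\log_Qk\rfloor-3$. For large $k$ we have $v\ge1$ and $2v\le\log_2k\le Q^{\alpha/2}$. The code of Lemma 10 then has
$$t\ge(Q/2v)^v\ge Q^{v(1-\alpha/2)}\ge(k/Q^4)^{1-\alpha/2}\ge2k^{1-\alpha}$$
for large $k$. In Lemma 9, $k_0=O(Q^{v+2})=O(k/Q)$, which is at most $k$ for large $k$. The resulting excess error is at least $1/(200Q^3)\ge(\log_2k)^{-6/\alpha}/1600$. ∎
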